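\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{A short proof of positivity for a structure preserving scheme for Fokker-Planck equations of structured neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we revisit the finite volume scheme of He, Hu and Zhou for an integrate-and-fire network with a Hebbian learning rule. Their main theorem says that if the explicit transport step in the synaptic weight gives non-negative values, then so does the whole time step, whatever the voltage mesh size and the time scale ratio $\varepsilon>0$. We prove this theorem in a few lines, for both the semi-implicit and the fully implicit scheme, by comparing the two fluxes that bound the last block of negative cells. The proof uses no matrix, no discrete steady state and no auxiliary result. The same block balance gives conservation of mass and, under the hypothesis of the theorem, an $O(\varepsilon/\Delta t)$ bound on the voltage fluxes.
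\end{abstract}

\section{Introduction}

In the nonlinear noisy leaky integrate-and-fire model, the voltage of a neuron drifts and diffuses until it hits a threshold $V_F$, and then restarts from a lower value $V_R$. For the density of a large population, this means that the flux leaving at $V_F$ comes back as a point source at $V_R$ \cite{CCP11}. Perthame, Salort and Wainrib \cite{PSW17} structured the population by a synaptic weight $w$ that evolves by a Hebbian rule. On the time scale of learning, their equation for the density $p(v,w,t)$ on $v<V_F$ is
\begin{equation}\label{model}
\begin{aligned}
&\frac{\partial p}{\partial t}+\frac{\partial}{\partial w}\big[(\overline N N K(w)-w)p\big]\\
&\qquad=\frac1\varepsilon\Big\{a\frac{\partial^2p}{\partial v^2}-\frac{\partial}{\partial v}\big[(-v+I(w)+w\sigma(\overline N))p\big]+N\delta(v-V_R)\Big\},
\end{aligned}
\end{equation}
together with
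\[
p(V_F,w,t)=0,\qquad N(w,t)=-a\frac{\partial p}{\partial v}(V_F,w,t),\qquad \overline N(t)=\int N(w,t)\,\mathrm dw .
\]
Here $a>0$ is the noise level, $I$ the input, $K$ the learning strength, $\sigma$ the response to the total firing rate $\overline N$, and $\varepsilon>0$ the ratio of the two time scales.

He, Hu and Zhou \cite{HHZ} discretized (\ref{model}) with an explicit flux in $w$ and an implicit flux in $v$, the latter including the flux shift $N\delta(v-V_R)$. Their main result, Theorem 2 of \cite{HHZ}, is that the new solution is non-negative whenever the explicit $w$-wise step is. Nothing is required of $\varepsilon$ or $\Delta t/(\Delta v)^2$. Their proof has three stages: the implicit step is assembled into a matrix, a strictly positive null vector of the discrete $v$-wise operator is constructed, and a characterization of non-singular M-matrices \cite{Ple77} is applied.

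In our work, all three stages are removed. We sum the scheme over the last block of consecutive negative cells and look at the two fluxes at its ends. The obstacle to a direct argument is that the shift involves the new firing rate, whose sign is not yet known. Taking the \emph{last} block removes this obstacle. If the block does not reach $V_F$, the firing rate is non-negative, so the shift can only add mass to the block. If it does reach $V_F$, the firing rate is negative, but now it is an outflow from the block, and again the shift can only add mass.

Several other routes to positivity are known for related schemes. Hu, Liu, Xie and Zhou \cite[Theorem 2.2]{HLXZ} use a minimum principle. It relies on an explicit firing rate, already known to be non-negative, and needs $a\Delta t<(\Delta v)^2$. The usual route for implicit schemes is diagonal dominance of the matrix or its transpose; see \cite[Section 1.3]{Dro14}, \cite{BCH20} and, for a neuron model, \cite[Theorem 3.1]{ACV19}. Dominance by columns would also work here and would make the null vector unnecessary. One would still have to extract the matrix entries, check their signs and column sums, and quote or reprove a criterion for inverse positivity. The closest argument to ours is that of Bailo, Carrillo and Hu \cite[Proposition 2.2]{BCH21}, and we take from them the idea of summing over a cluster of negative cells. Their upwind fluxes move mass only between neighboring cells, so any cluster gives a contradiction. What we add is the choice of cluster that handles the non-local shift.

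Section \ref{sec:schemes} recalls the schemes, and Section \ref{sec:properties} proves their properties. The proof of the main theorem, in Section \ref{subsec:positivity}, depends only on the telescoping identity (\ref{balance}). Sections \ref{subsec:solvability} and \ref{subsec:AP} contain consequences of the theorem.

\section{The Schemes}\label{sec:schemes}

This section contains only the definitions from \cite{HHZ}.

\subsection{Grid and discrete quantities}

Let $\Delta v,\Delta w,\Delta t>0$. The grid points are $v_i=V_{\min}+i\Delta v$ for $0\le i\le n$ and $w_j=W_{\min}+j\Delta w$ for $0\le j\le n_w$. We have $v_n=V_F$ and $v_r=V_R$ for some $0\le r<n$. The value $p^m_{i,j}$ approximates $p(v_i,w_j,m\Delta t)$, and $p^m_{n,j}=0$ at every time level. The firing rates and the weight distribution are
\begin{equation}\label{rates}
N_j^m=\frac{a}{\Delta v}\,p^m_{n-1,j},\qquad
\overline N^m=\Delta w\sum_{j=0}^{n_w}N_j^m,\qquad
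H_j^m=\Delta v\sum_{i=0}^{n-1}p^m_{i,j}.
\end{equation}

\subsection{The semi-implicit and fully implicit schemes}

Put $\lambda=\Delta t/(\varepsilon\Delta v)>0$. For $0\le i\le n-1$ and $0\le j\le n_w$, one time step reads
\begin{align}
p^{*}_{i,j}&=p^m_{i,j}-\frac{\Delta t}{\Delta w}\big(\Phi_{i,j+1/2}-\Phi_{i,j-1/2}\big),\label{wstep}\\
p^{m+1}_{i,j}&=p^{*}_{i,j}+\lambda\big(F_{i+1/2,j}-F_{i-1/2,j}\big).\label{vstep}
\end{align}
The boundary fluxes vanish:
\begin{equation}\label{boundary}
\Phi_{i,-1/2}=\Phi_{i,n_w+1/2}=0,\qquad F_{-1/2,j}=F_{n-1/2,j}=0 .
\end{equation}
With $\Phi_{i,j}=(\overline N^mN^m_jK(w_j)-w_j)p^m_{i,j}$, the interior $w$-wise fluxes are
\begin{equation}\label{wflux}
\Phi_{i,j+1/2}=\begin{cases}
\min\{\Phi_{i,j},\Phi_{i,j+1}\}& \text{if } p^m_{i,j}\le p^m_{i,j+1},\\
\max\{\Phi_{i,j},\Phi_{i,j+1}\}& \text{if } p^m_{i,j}> p^m_{i,j+1}.
\end{cases}
\end{equation}
The interior $v$-wise fluxes, for $0\le i\le n-2$, are
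\begin{equation}\label{vflux}
F_{i+1/2,j}=\frac{aM_{i+1/2,j}}{\Delta v}\left(\frac{p^{m+1}_{i+1,j}}{M_{i+1,j}}-\frac{p^{m+1}_{i,j}}{M_{i,j}}\right)+N_j^{m+1}\eta_{i+1/2},
\end{equation}
where $\eta_{i+1/2}=0$ for $i<r$ and $\eta_{i+1/2}=1$ for $i\ge r$. The coefficients are
\begin{equation}\label{coeff}
M_{i,j}=\exp\Big(-\frac{[-v_i+I(w_j)+w_j\sigma(\overline N^\alpha)]^2}{2a}\Big),\qquad
M_{i+1/2,j}=\frac{2M_{i,j}M_{i+1,j}}{M_{i,j}+M_{i+1,j}} .
\end{equation}
Taking $\alpha=m$ gives the semi-implicit ($v$-SI) scheme, and taking $\alpha=m+1$ gives the fully implicit ($v$-FI) scheme.

The factor $w_j$ in (\ref{coeff}) comes from (\ref{model}) and is absent from the formula printed in \cite{HHZ}. Every statement and proof below holds with or without it.

\section{The Properties of the Schemes}\label{sec:properties}

Whenever $j$ is fixed, we drop it from the notation and write $p_i=p^{m+1}_{i,j}$ and $N=N_j^{m+1}=ap_{n-1}/\Delta v$. Summing (\ref{vstep}) over a block of cells gives
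\begin{equation}\label{balance}
\sum_{i=k}^{l}(p_i-p_i^*)=\lambda\big(F_{l+1/2}-F_{k-1/2}\big),\qquad 0\le k\le l\le n-1 .
\end{equation}

\subsection{Conservation of mass}

For completeness we include Theorem 1 of \cite{HHZ}, with the same telescoping proof.

\begin{thm}\label{thm:mass}
Every solution of (\ref{wstep})--(\ref{boundary}) satisfies $\sum_i p^{m+1}_{i,j}=\sum_i p^*_{i,j}$ for each $j$, and $\sum_{i,j}p^{m+1}_{i,j}=\sum_{i,j}p^m_{i,j}$.
\end{thm}
\textit{Proof}: For the first identity, take $k=0$ and $l=n-1$ in (\ref{balance}) and use (\ref{boundary}). For the second, sum the first over $j$ and use (\ref{wstep}) and (\ref{boundary}).\hfill$\square$

\subsection{Preservation of positivity}\label{subsec:positivity}

The following is Theorem 2 of \cite{HHZ}, with arbitrary positive coefficients allowed in place of (\ref{coeff}).

\begin{thm}[Positivity]\label{thm:positivity}
Let $M_{i,j}$ and $M_{i+1/2,j}$ be any positive numbers, which may depend on the solution. Suppose that
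\begin{equation}\label{hyp}
p^*_{i,j}=p^m_{i,j}-\frac{\Delta t}{\Delta w}\big(\Phi_{i,j+1/2}-\Phi_{i,j-1/2}\big)\ge0\qquad\text{for all } i,j .
\end{equation}
Then every solution of (\ref{wstep})--(\ref{vflux}) satisfies $p^{m+1}_{i,j}\ge0$ for $0\le i\le n$ and $0\le j\le n_w$. In particular, this holds for the $v$-SI and $v$-FI schemes, for all $\varepsilon>0$ and $\Delta v>0$.
\end{thm}
\textit{Proof}: Fix $j$ and suppose that some $p_i$ is negative. Let $l\le n-1$ be the largest index with $p_l<0$, and let $k$ be the smallest index such that $p_k,\dots,p_l$ are all negative. By (\ref{hyp}), the left side of (\ref{balance}) is negative, so
\begin{equation}\label{drop}
F_{l+1/2}<F_{k-1/2}.
\end{equation}
At the left end of the block we have
\[
F_{k-1/2}\le N\eta_{k-1/2}.
\]
Indeed, both sides vanish if $k=0$. If $k>0$, then $p_k<0\le p_{k-1}$, so the bracket in (\ref{vflux}) is negative.

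If $l=n-1$, then $N<0$, and hence $F_{k-1/2}\le 0=F_{l+1/2}$.

If $l<n-1$, then $N\ge0$ and $p_l<0\le p_{l+1}$ by the choice of $l$. Since $\eta$ is non-decreasing, (\ref{vflux}) gives
\[
F_{k-1/2}\le N\eta_{k-1/2}\le N\eta_{l+1/2}\le F_{l+1/2}.
\]
Both cases contradict (\ref{drop}).\hfill$\square$

\medskip
In \cite{HHZ}, the hypothesis (\ref{hyp}) is interpreted as a $w$-wise CFL condition. An explicit sufficient condition is
\[
p^m\ge0\quad\text{and}\quad 2C^m\Delta t\le\Delta w,\qquad\text{where } C^m=\max_j\big|\overline N^mN_j^mK(w_j)-w_j\big| .
\]
To see this, note that $|\Phi_{i,j}|\le C^mp^m_{i,j}$. In either case of (\ref{wflux}) we therefore have $-C^mp^m_{i,j+1}\le\Phi_{i,j+1/2}\le C^mp^m_{i,j}$. Together with (\ref{boundary}), this gives $p^*_{i,j}\ge(1-2C^m\Delta t/\Delta w)\,p^m_{i,j}\ge0$.

\subsection{Solvability of the implicit step}\label{subsec:solvability}

The M-matrix argument of \cite{HHZ} also shows that the linear system is non-singular. Theorem \ref{thm:positivity} gives this at once, and it also leads to existence for the nonlinear scheme.

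\begin{cor}\label{cor:solvable}
\begin{enumerate}
\item[(i)] For fixed positive coefficients, and in particular for the $v$-SI scheme, (\ref{vstep}) has exactly one solution for every $p^*$.
\item[(ii)] If (\ref{hyp}) holds and $\sigma$ is continuous on $[0,\infty)$, the $v$-FI step has at least one solution.
\end{enumerate}
\end{cor}
\textit{Proof}: (i) The system is linear and square. If $p$ solves it with $p^*=0$, so does $-p$. Both are non-negative by Theorem \ref{thm:positivity} (with $p^m=0$), so $p=0$.

(ii) For $z\ge0$, let $p(z)$ be the solution from (i) with $z$ in place of $\overline N^\alpha$ in (\ref{coeff}), and let $g(z)$ be its total firing rate. By Cramer's rule, $g$ is continuous. By Theorems \ref{thm:mass} and \ref{thm:positivity},
\[
0\le g(z)\le Z:=\frac{a\Delta w}{\Delta v}\sum_{i,j}p^*_{i,j}.
\]
The intermediate value theorem gives $z\in[0,Z]$ with $g(z)=z$, and then $p(z)$ solves the $v$-FI step.\hfill$\square$

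\subsection{Behavior as $\varepsilon\to0$}\label{subsec:AP}

The asymptotic preserving property is discussed formally in \cite{HHZ}, with only time discretized. The discrete quasi-steady states of that paper are the grid functions whose $v$-wise fluxes all vanish. A third use of (\ref{balance}) shows how nearly one step of the fully discrete scheme meets this condition.

\begin{cor}\label{cor:AP}
If (\ref{hyp}) holds, every solution of the $v$-SI or $v$-FI step satisfies
\begin{equation}\label{AP}
H_j^{m+1}=H_j^m-\frac{\Delta t\,\Delta v}{\Delta w}\sum_{i=0}^{n-1}\big(\Phi_{i,j+1/2}-\Phi_{i,j-1/2}\big),
\qquad
|F_{l+1/2,j}|\le\frac{\varepsilon}{\Delta t}H_j^{m+1}
\end{equation}
for $0\le l\le n-1$ and $0\le j\le n_w$.
\end{cor}
\textit{Proof}: The identity follows from Theorem \ref{thm:mass} and (\ref{wstep}). For the bound, (\ref{balance}) with $k=0$ reads
\[
\lambda F_{l+1/2}=\sum_{i=0}^{l}p_i-\sum_{i=0}^{l}p_i^* .
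\]
By (\ref{hyp}) and Theorems \ref{thm:mass} and \ref{thm:positivity}, both sums lie in $[0,H_j^{m+1}/\Delta v]$. Since $\lambda\Delta v=\Delta t/\varepsilon$, the bound follows.\hfill$\square$

\medskip
Now fix the grid and a datum $p^m$ satisfying (\ref{hyp}), and let $\varepsilon\to0$. The solutions $p^{m+1}$ are non-negative and have a weight distribution $H^{m+1}$ independent of $\varepsilon$, so they are bounded. By (\ref{AP}), each limit point has weight distribution $H^{m+1}$ and vanishing $v$-wise fluxes. For the $v$-FI scheme with $\sigma$ continuous on $[0,\infty)$, the coefficients in these fluxes are evaluated at the total firing rate of the limit point itself. For the $v$-SI scheme they are evaluated at $\overline N^m$, which is the delay of one time step noted in \cite{HHZ}. These statements concern one step on a fixed grid, and we make no claim about convergence under mesh refinement.

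\section{Conclusion}

We have reproved the positivity theorem of He, Hu and Zhou under its original hypothesis on the $w$-wise step, working directly with the flux form of the scheme. The proof consists of one telescoping sum and a comparison of two fluxes. The non-local flux shift is handled entirely by choosing the negative block closest to the firing threshold. Since only the signs of the coefficients matter, the semi-implicit and the fully implicit schemes are covered by the same argument.

\end{document}
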